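# Efficient Estimation of Large Cross-Covariance Matrices of Noisy Signals: A Phase Transition in the Number of Voxels

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines when cross-covariance matrices arising in voxel-to-voxel fMRI studies can be estimated efficiently without sparsity, smoothness or low rank. Each signal is an arbitrary vector of $d$ wavelet coefficients, recovered from $n$ time points in independent Gaussian noise of known level. The risk is the mean squared error over a column of the matrix, that is, over the cross-covariances between one voxel and $p$ voxels of the other hemisphere. For $d$ proportional to $n$, the usual estimator misses the Cramér–Rao bound by a term of the same order as the bound, and no entry-by-entry estimator has a smaller asymptotic minimax risk. We prove that: (i) a data-driven singular value shrinkage estimator replaces $d$ in this term by $\max(d-p,0)$, up to a lower-order remainder; (ii) over every class of signals with bounded energies, the Cramér–Rao bound is asymptotically attainable if and only if $\lim p/d\ge1$; (iii) below this threshold, $d-p$ gives the exact asymptotic excess as the energy bounds increase. In particular, efficient estimation of arbitrary unfiltered signals is possible exactly when there are asymptotically at least as many voxels as time points.

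**Keywords:** Cramér–Rao bound; Free convolution; Large-p-small-n; Sharp minimaxity; Voxels; Wavelet

## Introduction

Neuroplasticity experiments use fMRI to follow how training changes the connections between the two hemispheres of the brain. Efromovich and Smirnova [1] proposed to study these connections for every pair of voxels; see also [2]. They treat the record of a voxel as a nonparametric regression, keep a band of its wavelet coefficients, and estimate the matrix of inner products of the underlying signals. They stress that this matrix has dense rows and columns as well as sparse ones. Sparse ones can be thresholded in the spirit of [3,4]. For dense ones thresholding gives no help, and the best attainable accuracy was left undetermined.

Two established approaches bear on this question. The first estimates every entry separately. An inner product is a quadratic functional, and efficient estimation of such a functional over a smoothness class requires smoothness above $1/4$ [5,6]. The obstacle is the product of the two noises, which adds a variance of order $d/n^2$. A band-pass filter retains a fixed fraction of the $n$ coefficients, so this term is comparable to the efficiency bound itself.

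The second approach shrinks singular values. The Efron–Morris estimator [7] improves the estimation of a normal mean matrix multiplied by any known vector [8]. Optimal rotationally invariant estimators have been derived for a noisy matrix [9,10] and for the population cross-covariance of an independent sample [11]. In our problem both factors are deterministic, unknown and noisy. To the best of our knowledge, neither its sharp minimax risk nor a condition for its efficient solution is known.

This paper shows that a large number of voxels can replace smoothness, and finds how many are needed. Let the noise levels be $\tau$ and $\nu$, and let the signal energies in the two hemispheres be at most $Q_1$ and $Q_2$. For $d$ proportional to $n$ and $p$ at least of order $n$, we attain, to first order, the mean squared error per entry

$$\frac{\nu^2Q_1+\tau^2Q_2}{n}+\frac{\tau^2\nu^2\,(d-p)_+}{n^2}.$$

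The first term is the minimax risk for signals with a single coefficient. If $\lim p/d\geq 1$, it is therefore the minimax risk for arbitrary signals as well. If $\lim p/d<1$, a positive excess is unavoidable for all $Q_1,Q_2$, and the second term is sharp as $Q_1,Q_2\to\infty$. In this sense each voxel cancels the noise product of one wavelet coefficient, even when the signals have nothing in common.

The upper bound rests on a contour inequality between two free convolutions. It uses Biane's theory [12] and is close in spirit to complex-variable proofs of inequalities for conjugate functions [13]. The lower bound uses a prior on hyperbolic space. Relating minimax risk to a principal eigenvalue goes back to [14,15]; here the relevant quantity is the bottom $(p-1)^2/4$ of the spectrum of that space [16].

The paper is organized as follows. Section Methods and Theory gives the model, the estimator and the theorems. Sections fMRI Application and Results interpret them for the design of [1]. All proofs are in the Appendix.

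## Methods and Theory

We use the Gaussian sequence model of [1]. There are $p$ voxels in the right hemisphere and $p'$ in the left one, and we observe

$$\tilde\theta_i=\theta_i+n^{-1/2}\tau\xi_i,\quad i\le p,\qquad \tilde\kappa_j=\kappa_j+n^{-1/2}\nu\eta_j,\quad j\le p'. \tag{1}$$

Here $\theta_i,\kappa_j\in\mathbb R^d$ are the unknown wavelet coefficients, $\xi_i,\eta_j$ are independent standard normal vectors, and $\tau,\nu>0$ are known. By Parseval's identity the cross-covariances are $\sigma_{ij}=\langle\theta_i,\kappa_j\rangle$.

The risk of an estimator $\check\sigma$ on column $j$, and the corresponding average of the Cramér–Rao bounds, are

$$R_j(\check\sigma):=\frac1p\sum_{i=1}^p\mathbb E(\check\sigma_{ij}-\sigma_{ij})^2,\qquad V_j:=\frac1n\Big[\frac{\nu^2}{p}\sum_{i=1}^p|\theta_i|^2+\tau^2|\kappa_j|^2\Big].$$

Set $\beta:=\tau^2\nu^2/n^2$. The unbiased estimator $\tilde\sigma_{ij}=\langle\tilde\theta_i,\tilde\kappa_j\rangle$ of [1] has

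$$R_j(\tilde\sigma)=V_j+\beta d. \tag{2}$$

Let us describe the proposed estimator of column $j$. Let $X$ be the matrix with rows $n^{1/2}\tilde\theta_i/\tau$, and let $y:=n^{1/2}\tilde\kappa_j/\nu$.

First suppose that $p=d=m$. Write the singular value decomposition $m^{-1/2}X=\sum_ks_ku_kv_k^\top$, and for $\operatorname{Im}z>0$ put

$$\hat g(z):=\frac1m\sum_{k=1}^m\frac{z}{z^2-s_k^2},\qquad \hat f(z):=\frac1m\sum_{k=1}^m\frac{z\,(\langle v_k,y\rangle^2-1)}{z^2-s_k^2}.$$

Fix once and for all distinct numbers $t_1,t_2,\ldots$ in $[0,4]$, and set $z_l:=t_l+\mathrm i$. For a finite real sequence $c$ define

$$b_c(x):=\sum_lc_l\operatorname{Re}\frac{x}{z_l^2-x^2},$$

$$\hat\Delta(c):=\frac1m\sum_{k=1}^mb_c^2(s_k)\langle v_k,y\rangle^2-2\sum_lc_l\operatorname{Re}\big[z_l\hat g(z_l)-1+\hat g(z_l)\hat f(z_l)\big]. \tag{3}$$

This convex quadratic criterion is an approximate version of Stein's unbiased risk estimate [17]. Let $\hat c$ be its shortest minimizer among vectors with $\lceil m^{1/4}\rceil$ coordinates and $|c|\le m^{1/4}$. Put

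$$\hat\zeta:=Xy-m^{1/2}\sum_{k=1}^mb_{\hat c}(s_k)\langle v_k,y\rangle u_k,\qquad \hat\sigma_{ij}:=\frac{\tau\nu}{n}\hat\zeta_i. \tag{4}$$

If $d>p$, apply (4) to the first $p$ coefficients and add the ordinary inner product of the remaining ones. If $d<p$, arrange the $p$ voxels on a circle, apply (4) to each of the $p$ windows of $d$ consecutive voxels, and average the $d$ estimates obtained for every entry. The estimator uses no information about the signals.

**Theorem 1.** *There is a numerical sequence $\epsilon_m\to0$ such that in model (1), for all $n,p,d,j$ and all signals,*

$$R_j(\hat\sigma)\le(1+\epsilon_m)V_j+\beta\big[(d-p)_++\epsilon_m m\big],\qquad m:=\min(p,d).$$

The next result is a nonasymptotic counterpart.

**Theorem 2.** *In model (1), for all $n,p,d,j$ and every estimator $\check\sigma$,*

$$\sup\,[R_j(\check\sigma)-V_j]\ge\beta\Big[d-\frac{(p-1)^2}{p}\Big],$$

*where the supremum is over all signals.*

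Now consider the class $\mathcal E$ of all signals with $|\theta_i|^2\le Q_1$ and $|\kappa_j|^2\le Q_2$ for all $i,j$. Define the excess of the minimax risk over the largest Cramér–Rao bound on $\mathcal E$:

$$e_n:=n\inf_{\check\sigma}\sup_{\mathcal E}\max_jR_j(\check\sigma)-\nu^2Q_1-\tau^2Q_2.$$

**Theorem 3.** *Fix $\tau,\nu,Q_1,Q_2>0$. Let $n\to\infty$ with $d/n\to\delta\in(0,\infty)$, $p/n\to\gamma\in(0,\infty]$ and arbitrary $p'\geq1$.*

*(a) If $\gamma\ge\delta$, then $e_n\to0$ and $\hat\sigma$ is asymptotically sharp minimax.*

*(b) If $\gamma<\delta$, then*

$$0<\liminf e_n\le\limsup e_n\le\tau^2\nu^2(\delta-\gamma).$$

*Moreover, if $r_0>0$, $Q_1>\tau^2\delta(e^{2r_0}-1)/2$ and $Q_2>\nu^2\delta(e^{4r_0}-1)/4$, then*

$$\liminf e_n\ge\tau^2\nu^2(\delta-\gamma\coth^2r_0).$$

*Hence the upper bound, which $\hat\sigma$ achieves, is sharp as $\min(Q_1,Q_2)\to\infty$.*

*(c) If the infimum is restricted to estimators for which $\check\sigma_{ij}$ depends only on $(\tilde\theta_i,\tilde\kappa_j)$, then $e_n\to\tau^2\nu^2\delta$, and $\tilde\sigma$ attains this limit.*

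Part (c) covers every entrywise thresholding rule. Thus the estimator of [1] is asymptotically best among entrywise procedures, and the whole gain in (a) and (b) comes from using the voxels jointly.

## fMRI Application

In the motor cortex experiment of [1], a session supplies $n=256$ time points. The three scales that carry the hemodynamic response contain $d=32+16+8=56$ coefficients, so $d/n=7/32$. A slice contains between 80 and 130 voxels in each motor cortex, and 11 slices are available. A column of the matrix is the connectivity map of one voxel.

## Results

No data are analyzed here; we only interpret the asymptotic theory for this design.

Suppose that every voxel has the same signal-to-noise ratio per coefficient, $s=n|\theta_i|^2/(d\tau^2)=n|\kappa_j|^2/(d\nu^2)$. By (2),

$$R_j(\tilde\sigma)=\Big(1+\frac1{2s}\Big)V_j.$$

The noise product accounts for one third of the error at $s=1$ and one half at $s=1/2$. Since $p>d$, a single slice lies on the side of the threshold where this whole term is asymptotically removable. With all slices together $p>n$, and the same conclusion holds without filtering.

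Theorem 3 also gives a rule for design. Widening the frequency band costs nothing in first-order minimax risk until the number of retained coefficients reaches the number of voxels. After that point it always costs something.

## Conclusions

Under independent Gaussian noise of known level, with $d$ proportional to $n$, all columns of a cross-covariance matrix can be estimated efficiently over bounded-energy signals if and only if $\lim p/d\ge1$. One data-driven estimator achieves this, and below the threshold it has the optimal excess risk in the large-energy limit.

Our proof gives no rate for $\epsilon_m$, and we do not find the exact excess for $\gamma<\delta$ at fixed energies. Averaging Theorem 1 over $j$ bounds the Frobenius risk of the whole matrix, but the lower bounds concern the worst column. Cross-correlations, which also involve the norms of the signals, are not treated.

## Appendix

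Unless stated otherwise, we work in standardized units. Thus $X=\Theta+\Xi$ and $y=\kappa+\eta$ have standard normal noise, the target is $\zeta=\Theta\kappa$, and

$$pR_j/\beta=\mathbb E|\check\zeta-\zeta|^2,\qquad pV_j/\beta=\|\Theta\|_F^2+p|\kappa|^2.$$

We write $O_2(t)$ for a random variable with $L^2$ norm at most $Ct$, where $C$ is an absolute constant.

### The empirical criterion

Let $p=d=m$. Put $A=m^{-1/2}\Theta$, $W=m^{-1/2}\Xi$, $M=A+W$, $w=m^{-1/2}\kappa$, $e=m^{-1/2}\eta$, and

$$S:=m^{-1}\|A\|_F^2+|w|^2.$$

For a square matrix $B$ write $\bar B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix}$, and let $\bar w=(0,w)$. For $\operatorname{Im}z\ge1$ the resolvent $G=(z-\bar M)^{-1}$ has norm at most one. Its blocks satisfy

$$G_{12}=M(z^2-M^\top M)^{-1},\qquad G_{22}=z(z^2-M^\top M)^{-1},$$

$$\hat g=m^{-1}\operatorname{tr}G_{11}=m^{-1}\operatorname{tr}G_{22},\qquad \hat f=(w+e)^\top G_{22}(w+e)-\hat g.$$

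The first lemma uses the standard combination of Gaussian integration by parts and the Poincaré inequality [18].

**Lemma 1.** *For $\operatorname{Im}z\geq1$ and deterministic $\alpha,\alpha'\in\mathbb C^{2m}$,*

$$\alpha^\top(\bar WG-\hat gG)\alpha'=O_2(|\alpha||\alpha'|m^{-1/2}),\qquad \hat g-\mathbb E\hat g=O_2(m^{-1}),$$

$$\hat f=\bar w^\top G\bar w+O_2((1+|w|)m^{-1/2}).$$

*Proof.* Let $F_{ik}$ have ones in positions $(i,m+k)$ and $(m+k,i)$ and zeros elsewhere. Then $\bar W=\sum W_{ik}F_{ik}$ and $\partial G/\partial W_{ik}=GF_{ik}G$. Also $\sum F_{ik}GF_{ik}=m\hat gI+G^{\rm o}$, where $G^{\rm o}$ consists of the off-diagonal blocks of $G$ and has norm at most one. Integration by parts gives

$$\mathbb E(\bar WG-\hat gG)=m^{-1}\mathbb E\,G^{\rm o}G.$$

Next, $\sum_{i,k}|\alpha^\top F_{ik}\alpha'|^2\le2|\alpha|^2|\alpha'|^2$ for any two vectors, and $\partial\hat g/\partial W_{ik}=m^{-1}(G^2)_{i,m+k}$. So the squared gradient of $\hat g$ in $W$ is at most $C/m$, and that of the first expression is at most $C(1+\|W\|^2)|\alpha|^2|\alpha'|^2$. The Poincaré inequality, whose constant is $1/m$, and $\mathbb E\|W\|^2\le C$ give the first two claims.

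The last claim follows by conditioning on $W$, since $e\sim N(0,I/m)$. ∎

**Lemma 2.** *For every deterministic $c$ satisfying the constraints imposed on $\hat c$,*

$$m^{-2}\mathbb E|\hat\zeta-\zeta|^2\le S+1+\mathbb E\hat\Delta(c)+C(1+S)m^{-1/8}.$$

*Proof.* Let $B_c=\sum_lc_l\operatorname{Re}G_{12}(z_l)$. The estimator (4) with coefficients $c$ has normalized loss

$$|Ww+Me-B_c(w+e)|^2.$$

We have $\mathbb E|Ww+Me|^2=S+1$, and $|B_c(w+e)|^2$ is the first term of (3).

For the cross term use $M^\top G_{12}=zG_{22}-I$. At $z=z_l$, where $|z|\le5$,

$$(Ww+Me)^\top G_{12}(w+e)=\bar w^\top\bar WG\bar w+w^\top W^\top G_{12}e+e^\top(zG_{22}-I)(w+e).$$

Apply Lemma 1 to the first term and condition on $W$ in the other two. The sum equals

$$\hat g\hat f+z\hat g-1+O_2((1+S)m^{-1/2}).$$

By the Cauchy–Schwarz inequality, the expected supremum over the constraint set of the total error in the cross term is at most $Cm^{1/4}m^{1/8}(1+S)m^{-1/2}$. Finally, $\hat\Delta(\hat c)\le\hat\Delta(c)$. ∎

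### A contour inequality

For a finite positive measure $\lambda$ on $\mathbb R$, of mass $|\lambda|$, and $\omega$ in the upper half-plane $\mathbb C^+$, put

$$G_\lambda(\omega)=\int\frac{d\lambda(s)}{\omega-s},\qquad \psi_\lambda(\omega)=\omega+G_\lambda(\omega),$$

$$v_\lambda(a)=\inf\Big\{t>0:\int\frac{d\lambda(s)}{(a-s)^2+t^2}\le1\Big\}.$$

Let $\Gamma_\lambda=\{a+\mathrm iv_\lambda(a):a\in\mathbb R\}$. Since

$$\operatorname{Im}\psi_\lambda(\omega)=\operatorname{Im}\omega\,\Big(1-\int|\omega-s|^{-2}d\lambda(s)\Big),$$

this imaginary part is, within $\mathbb C^+$, positive above $\Gamma_\lambda$, zero on it and negative below it.

We use the following results of Biane [12].

- The function $v_\lambda$ is continuous, and analytic where it is positive.
- The map $\psi_\lambda$ sends the region above $\Gamma_\lambda$ conformally onto $\mathbb C^+$. It extends to a homeomorphism of the closures and is real and increasing along $\Gamma_\lambda$.
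- If $\mu$ is a probability measure and $\omega(z)$ is the inverse of $\psi_\mu$, then $g(z):=z-\omega(z)=G_\mu(\omega(z))$ equals $G_{\mu^*}(z)$. Here $\mu^*$ is the free convolution of $\mu$ with the standard semicircle law. The function $g$ is continuous on the closed half-plane, and $|g|\le1$.

On the real line write $g=h-\mathrm i\rho$. Then $\mu^*$ has density $\rho/\pi$, and $\operatorname{Im}\omega(x)=\rho(x)$. Let $U=\{x:\rho(x)>0\}$. From now on $\mu$ has a finite second moment, and hence so does $\mu^*$.

**Lemma 3.** *For every finite positive measure $\lambda$, the function $\psi(x):=\psi_\lambda(\omega(x))$ satisfies*

$$\int_UI(\operatorname{Im}\psi>0)\,\operatorname{Im}(\psi^3)\,dx\ge0.$$

*Proof.* First assume that $v_\lambda>0$ everywhere and $v_\lambda\ge v_\mu$ outside a bounded set. Substituting $x=\psi_\mu(\omega)$ turns the integral into a sum over the component intervals of $\{v_\mu>v_\lambda\}$. Each term is $\operatorname{Im}\int\psi_\lambda^3\,d\psi_\mu$ along an arc of $\Gamma_\mu$.

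The arc of $\Gamma_\lambda$ over the same interval has the same endpoints, and both arcs lie in $\mathbb C^+$. By Cauchy's theorem we may integrate along $\Gamma_\lambda$ instead. Both $\psi_\lambda$ and $\psi_\mu$ are real at the endpoints, so integration by parts gives

$$\operatorname{Im}\int\psi_\lambda^3\,d\psi_\mu=-3\int(\operatorname{Im}\psi_\mu)\,\psi_\lambda^2\,d\psi_\lambda.$$

This is nonnegative, because on this arc $\psi_\lambda$ is real and increasing, while $\operatorname{Im}\psi_\mu\le0$.

For a general $\lambda$, let $\Phi$ be the standard normal law and put

$$\lambda_N=\lambda+N^{-1}\Phi+2\mu|_{\{|s|>N\}}.$$

The normal component makes $v_{\lambda_N}$ positive everywhere. Suppose that $\omega\in\Gamma_\mu\cap\mathbb C^+$ and $|\operatorname{Re}\omega|>N+2$. Then $\int|\omega-s|^{-2}d\mu=1$, and $[-N,N]$ contributes at most $1/4$. Hence $\int|\omega-s|^{-2}d\lambda_N>1$, and $\omega$ lies below $\Gamma_{\lambda_N}$. So the first case applies to $\lambda_N$.

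As $N\to\infty$, the integrand converges at every point of $U$, because $I(\operatorname{Im}\psi>0)\operatorname{Im}(\psi^3)$ is continuous in $\psi$. Where $\operatorname{Im}\psi_{\lambda_N}>0$, we have $\operatorname{Im}\psi_{\lambda_N}\le\rho$ and, by Cauchy–Schwarz, $|G_{\lambda_N}|^2\le|\lambda_N|$. The integrand is therefore bounded by a constant times $(1+x^2)\rho(x)$. Dominated convergence completes the proof. ∎

### The limiting risk

Let $\mu$ and $\lambda$ also be symmetric. The function $f(z):=G_\lambda(\omega(z))$ has nonpositive imaginary part, and $\mathrm itf(\mathrm it)\to|\lambda|$ as $t\to\infty$. Hence $f=G_{\lambda^*}$ for a symmetric positive measure $\lambda^*$ of mass $|\lambda|$. Define

$$\Delta(c):=\int b_c^2\,d(\mu^*+\lambda^*)-2\sum_lc_l\operatorname{Re}\big[z_lg(z_l)-1+g(z_l)f(z_l)\big].$$

**Lemma 4.** *The infimum of $\Delta(c)$ over finite sequences $c$ is at most $-1$.*

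*Proof. Step 1: boundary values.* On $U$ the function $f$ has continuous boundary values $h_1-\mathrm i\rho_1$, and $\lambda^*$ has density $\rho_1/\pi$ there. A superscript $\varepsilon$ will denote evaluation at $x+\mathrm i\varepsilon$.

Since $\operatorname{Im}\omega^\varepsilon\ge\rho^\varepsilon$, Cauchy–Schwarz gives $\rho^\varepsilon|f^\varepsilon|^2\le|\lambda|\rho_1^\varepsilon$. Consequently $h_1\in L^2(\mu^*)$, and for every Borel set $E$,

$$\int_E\rho^\varepsilon|h_1^\varepsilon|\,dx\le|\lambda|\Big(\pi\int_E\rho^\varepsilon dx\Big)^{1/2}.$$

Now $\rho^\varepsilon\to\rho$ in $L^1$, and $\rho^\varepsilon h_1^\varepsilon$ converges uniformly on compact subsets of $U$. It follows that $\rho^\varepsilon h_1^\varepsilon\to I_U\rho h_1$ in $L^1$. Also $\pi^{-1}\rho_1^\varepsilon dx\to\lambda^*$ weakly, and $g^\varepsilon\to g$ boundedly and locally uniformly.

The functions $gf$ and $g^2f$, shifted by $\mathrm i\varepsilon$, belong to the Hardy space $H^1(\mathbb C^+)$. A function $F$ in this space has integral zero and is the Cauchy transform of $-\pi^{-1}\operatorname{Im}F\,dx$. Letting $\varepsilon\to0$, we obtain

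$$g(z)f(z)=\int\frac{h\,d\lambda^*+h_1\,d\mu^*}{z-x}, \tag{5}$$

$$\int(h^2-\rho^2)\,d\lambda^*+2\int hh_1\,d\mu^*=0. \tag{6}$$

Taking $\lambda=\mu$ in (6) gives the first of the identities

$$\int h^2d\mu^*=\frac13\int\rho^2d\mu^*,\qquad 2\int xh\,d\mu^*=1. \tag{7}$$

The second follows by symmetrization, since

$$2\int xh^\varepsilon d\mu^*=\iint\frac{(x-x')^2}{(x-x')^2+\varepsilon^2}\,d\mu^*(x)\,d\mu^*(x')\to1.$$

*Step 2: enlarging the class.* The function $x/(z^2-x^2)$ is the odd part of $1/(z-x)$, and $h,h_1$ are odd. By (5), $\Delta(c)=\mathcal D(b_c)$, where

$$\mathcal D(b):=\int b^2d(\mu^*+\lambda^*)-2\int b\,(x+h_1)\,d\mu^*-2\int bh\,d\lambda^*.$$

This functional is continuous on $L^2(\mu^*+\lambda^*)$.

The functions $b_c$ are uniformly dense among odd continuous functions vanishing at infinity. Indeed, suppose that an odd finite signed measure annihilates them. The real part of its Cauchy transform vanishes at every $z_l$, and hence, by analyticity, on the line $\operatorname{Im}z=1$. Being bounded and harmonic above this line, it vanishes there too, so the measure is zero.

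It therefore suffices to find an odd $b\in L^2(\mu^*+\lambda^*)$ with $\mathcal D(b)\le-1$.

*Step 3: choice of $b$.* By (6) and (7),

$$\mathcal D(h)=-1+\frac1\pi\int_U\Big(\frac{\rho^3}{3}-\rho^2\rho_1\Big)dx.$$

Put $P=x-h+h_1$ and $b=h+I_U\,\rho P/(\rho+\rho_1)$. This function is odd and square integrable. Expanding the square gives

$$\mathcal D(b)=-1-\frac1\pi\int_UT\,dx,\qquad T:=\rho^2\rho_1-\frac{\rho^3}3+\frac{\rho^2P^2}{\rho+\rho_1}.$$

The function of Lemma 3 is $\psi=x-g+f=P+\mathrm i(\rho-\rho_1)$. If $\rho\le\rho_1$, then $T\ge0$. If $\rho>\rho_1$, then

$$\frac{\rho^2}{\rho+\rho_1}\ge\rho-\rho_1,\qquad \rho^2\rho_1-\frac{\rho^3}3\ge-\frac{(\rho-\rho_1)^3}3,$$

so $T\ge\operatorname{Im}(\psi^3)/3$. Lemma 3 now gives $\int_UT\,dx\ge0$. ∎

### Proof of Theorem 1

For square blocks define

$$\epsilon_m:=\sup_{\Theta,\kappa}\frac{\big(m^{-2}\mathbb E|\hat\zeta-\zeta|^2-S\big)_+}{1+S}.$$

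Lemma 2 with $c=0$ shows that $\epsilon_m$ is finite. It also shows that the ratio tends to zero along any sequence with $m\to\infty$ and $S\to\infty$. To prove $\epsilon_m\to0$, it remains to show that every sequence with bounded $S$ has a subsequence along which the ratio tends to zero.

Let $\mu_m$ be the empirical spectral measure of $\bar A$, and let $\lambda_m$ be its spectral measure at $\bar w$. Both are symmetric. The second moment of $\mu_m$ and the mass of $\lambda_m$ are at most $S$. Along a subsequence, $\mu_m\to\mu$ weakly and $\lambda_m\to\lambda$ vaguely, with $\mu,\lambda$ as in Lemma 4.

Fix $z$ with $\operatorname{Im}z\ge1$ and put $\omega_m=z-\mathbb E\hat g(z)$, so that $\operatorname{Im}\omega_m\ge1$. We have

$$(\omega_m-\bar A)G=I+(\bar WG-\hat gG)+(\hat g-\mathbb E\hat g)G.$$

By Lemma 1, for every deterministic real $\alpha$,

$$\alpha^\top G\alpha=\alpha^\top(\omega_m-\bar A)^{-1}\alpha+O_2(|\alpha|^2m^{-1/2}). \tag{8}$$

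Averaging over an orthonormal basis gives $z=\omega_m+G_{\mu_m}(\omega_m)+o(1)$. The equation $\psi_\mu(\omega)=z$ has a unique solution in $\mathbb C^+$, so $\omega_m\to\omega(z)$. Thus $\hat g(z)\to g(z)$ in $L^2$. Taking $\alpha=\bar w$ in (8) also gives $\hat f(z)\to f(z)$ in $L^2$.

The first term of (3) is the integral of $b_c^2$ against a positive measure with Cauchy transform $\hat g+\hat f$ and expected mass $1+|w|^2$. Linear combinations of the real and imaginary parts of $(z-x)^{-1}$, $\operatorname{Im}z\ge1$, approximate $b_c^2$ uniformly, because a Cauchy transform determines its measure. Hence $\mathbb E\hat\Delta(c)\to\Delta(c)$ for every fixed $c$.

Every fixed $c$ satisfies the constraints for large $m$. Lemmas 2 and 4 therefore give

$$\limsup\big(m^{-2}\mathbb E|\hat\zeta-\zeta|^2-S\big)\le1+\inf_c\Delta(c)\le0.$$

Thus $\epsilon_m\to0$, and on every square block

$$\mathbb E|\hat\zeta-\zeta|^2\le(1+\epsilon_m)\big(\|\Theta\|_F^2+m|\kappa|^2\big)+\epsilon_mm^2. \tag{9}$$

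If $d>p$, the error from the last $d-p$ coefficients has mean zero and is independent of the error from the first $p$. The risks add, and (2) and (9) give the theorem.

If $d<p$, convexity bounds the total squared error by $1/d$ times the sum of the squared errors of the $p$ windows. Each voxel belongs to $d$ windows, so (9) gives the bound $(1+\epsilon_d)(\|\Theta\|_F^2+p|\kappa|^2)+\epsilon_dpd$, as required. ∎

### A prior on hyperbolic space

In all lower bounds the left signals other than $\kappa_j$ are set to zero, so their observations carry no information.

Consider the hyperboloid of points $x=(u\sinh r,\cosh r)$, where $u\in\mathbb R^p$ is a unit vector and $r\geq0$. Fix $r_0,l>0$. Draw $u$ uniformly and, independently, draw $r$ from the density

$$\frac2l\sin^2\frac{\pi(r-r_0)}{l},\qquad r_0\le r\le r_0+l.$$

Put

$$J=\operatorname{diag}(-I_p,1),\qquad a=\tfrac12e^{2(r_0+l)},\qquad K=a(2xx^\top-J).$$

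The eigenvalues of $K$ belong to $\{a,ae^{2r},ae^{-2r}\}$, so $K-I/2$ is nonnegative definite. Let $H$ be the $(p+1)\times d$ matrix obtained by placing $\kappa^\top$ under $\Theta$. Given $x$, draw the columns of $H$ independently from $N(0,K-I/2)$.

Subtracting half of the noise covariance is what makes the next calculation exact. The same halving defines the Wigner function in quantum optics [19].

**Lemma 5.** *Under this prior, every estimator satisfies*

$$\mathbb E|\check\zeta-\zeta|^2\ge\mathbb E\big(\|\Theta\|_F^2+p|\kappa|^2\big)+pd-\big[(p-1)\coth r_0+2\pi/l\big]^2.$$

*Proof.* Let $E_i$ have ones in positions $(i,p+1)$ and $(p+1,i)$ and zeros elsewhere. The Lorentz maps $\exp(tE_i)$ preserve the hyperboloid and the measure $\sinh^{p-1}r\,dr\,du$. Let $D_i$ denote differentiation along this flow. Since $E_iJ+JE_i=0$,

$$D_iK=E_iK+KE_i,\qquad D_ir=u_i.$$

Let $Z$ be the noisy observation of $H$. Given $x$, its columns are independent $N(0,\Sigma)$ with $\Sigma=K+I/2$. Denote the density of $Z$ by $L(Z\mid x)$, and put $N=\Sigma^{-1}(ZZ^\top-d\Sigma)\Sigma^{-1}$. Gaussian conditioning gives

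$$\mathbb E(HH^\top\mid Z,x)=(\Sigma-I)N(\Sigma-I)+d(\Sigma-I).$$

Since $ZZ^\top=\Sigma N\Sigma+d\Sigma$, it follows that

$$ZZ^\top-\mathbb E(HH^\top\mid Z,x)=KN+NK+dI.$$

On the other hand, $D_i\ln L=\tfrac12\operatorname{tr}(N\,D_iK)=(KN+NK)_{i,p+1}$. Comparing the entries in position $(i,p+1)$, we get

$$(Xy)_i-\mathbb E(\zeta_i\mid Z,x)=D_i\ln L(Z\mid x).$$

With respect to the invariant measure, $x$ has a compactly supported $C^1$ density $\varphi(r)$, proportional to $\sin^2(\pi(r-r_0)/l)/\sinh^{p-1}r$ on its support. Average the last identity over the posterior of $x$ and integrate by parts:

$$Xy-\mathbb E(\zeta\mid Z)=-\mathbb E\big(u\,(\ln\varphi)'(r)\mid Z\big).$$

Here $(\ln\varphi)'=(2\pi/l)\cot(\pi(r-r_0)/l)-(p-1)\coth r$, and the squared cotangent has mean one. By Jensen's and Minkowski's inequalities,

$$\mathbb E|Xy-\mathbb E(\zeta\mid Z)|^2\le\big[(p-1)\coth r_0+2\pi/l\big]^2.$$

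The Bayes risk equals $\mathbb E|Xy-\zeta|^2-\mathbb E|Xy-\mathbb E(\zeta\mid Z)|^2$. Now use (2). ∎

### Proof of Theorem 2

The supremum of $R_j-V_j$ is at least its prior mean. Apply Lemma 5 and let $r_0,l\to\infty$. ∎

### Proof of Theorem 3

The upper bounds follow from Theorem 1 and (2).

For the lower bounds we use the van Trees inequality [20]. For a parameter $u\in\mathbb R^p$ in a regular model with information matrix $\mathcal I(u)$, and a smooth prior with information matrix $\mathcal I_0$ that vanishes at the boundary of its support,

$$\mathbb E|\check u-u|^2\ge\frac{p^2}{\mathbb E\operatorname{tr}\mathcal I(u)+\operatorname{tr}\mathcal I_0}.$$

The next lemma is stated in the original units of model (1).

**Lemma 6.** *Suppose that priors on the first $d-1$ coefficients have the following properties, for some constants $q_1<Q_1$, $q_2<Q_2$ and $e_*$:*

*(i) for each $\varepsilon>0$, the probability that $\max_i|\theta_i|^2>q_1+\varepsilon$ or $|\kappa_j|^2>q_2+\varepsilon$ is $o(n^{-2})$;*

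*(ii) the moments $\mathbb E\sigma_{ij}^4$ are uniformly bounded;*

*(iii) $n$ times the Bayes risk for $R_j$ has lower limit at least $\nu^2q_1+\tau^2q_2+e_*$.*

*Then $\liminf e_n\ge e_*$.*

*Proof.* Fix a small $\varepsilon>0$ and give the last coefficients independent priors,

$$\theta_{id}=(Q_1-q_1-2\varepsilon)^{1/2}+n^{-1/4}U_i,\qquad \kappa_{jd}=(Q_2-q_2-2\varepsilon)^{1/2}+n^{-1/4}U_0,$$

where the $U_i$ have density $\cos^2(\pi u/2)$ on $[-1,1]$. By van Trees, the expected posterior variances are at least $(1-o(1))\tau^2/n$ and $(1-o(1))\nu^2/n$.

The variance of a product of independent variables is at least the sum of the two terms "squared mean of one times variance of the other". Posterior variances also add over independent groups of coefficients. Hence $n$ times the total Bayes risk has lower limit at least

$$\nu^2(Q_1-2\varepsilon)+\tau^2(Q_2-2\varepsilon)+e_*.$$

On $\mathcal E$, clipping an estimator at $\pm(Q_1Q_2)^{1/2}$ does not increase its risk. For a clipped estimator, (i), (ii) and Cauchy–Schwarz show that signals outside $\mathcal E$ contribute $o(1/n)$ to the Bayes risk. Let $\varepsilon\to0$. ∎

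*Part (a).* Apply Lemma 6 to the point mass at zero, with $q_1=q_2=e_*=0$.

*Part (b), the bound involving $r_0$.* Use Lemma 5 on $d-1$ coefficients with $l=n^{-1/4}$. Given $x$, the standardized energies $|\theta_i|^2$ and $|\kappa|^2$ are $\chi^2_{d-1}$ variables multiplied, respectively, by

$$a(1+2u_i^2\sinh^2r)-\tfrac12\qquad\text{and}\qquad a\cosh2r-\tfrac12.$$

For fixed $\varepsilon>0$, the event $\max_iu_i^2>\varepsilon$ has exponentially small probability. Thus (i) and (ii) hold with

$$q_1=\tau^2\delta(e^{2r_0}-1)/2,\qquad q_2=\nu^2\delta(e^{4r_0}-1)/4,$$

and the mean energies converge to these values. Lemma 5 gives (iii) with $e_*=\tau^2\nu^2(\delta-\gamma\coth^2r_0)$.

*Part (b), strict positivity.* Return to standardized units and write $d'=d-1$. Choose $b>0$ with $q_2:=\nu^2\delta b<Q_2$, and let $k>0$. Draw independently

$$\kappa\sim N(0,bI_{d'}),\qquad u\sim N(0,kp^{-1}I_p),$$

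and set $\Theta=u\kappa^\top$. Conditions (i) and (ii) hold with $q_1=0$.

Given $u$, the columns of the data are independent $N(0,\Sigma)$, where $\Sigma=I+bvv^\top$ and $v=(u,1)$. The information for $u_i$ in one column is

$$b^2\big[(\Sigma^{-1})_{ii}\,v^\top\Sigma^{-1}v+(\Sigma^{-1}v)_i^2\big].$$

Since $\Sigma^{-1}v=v/(1+b|v|^2)$ and $(\Sigma^{-1})_{ii}\le1$, Jensen's inequality gives

$$\mathbb E\operatorname{tr}\mathcal I(u)\le d'b\Big(\frac{pt}{1+t}+1\Big),\qquad t:=b(1+k).$$

Also $\operatorname{tr}\mathcal I_0=p^2/k$. The target $\zeta=|\kappa|^2u$ satisfies $\mathbb E|\zeta-bd'u|^2=O(n)$. Van Trees and the triangle inequality now yield, for every estimator,

$$p^{-1}\mathbb E|\check\zeta-\zeta|^2\ge(1-o(1))\frac{bd}{\Lambda},\qquad \Lambda:=1-\frac1{1+t}+\frac{\gamma/\delta}{t-b}.$$

Because $\gamma<\delta$, a sufficiently large fixed $k$ makes $\Lambda<1$. So (iii) holds with $e_*=\tau^2q_2(\Lambda^{-1}-1)>0$.

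*Part (c).* Take all $\theta_i$ equal. Then $R_j$ for an entrywise estimator is the risk of a randomized estimator in the problem with $p=1$, so it suffices to treat that problem. Use Lemma 5 on $d-1$ coefficients with $p=1$ and $r_0=l=n^{-1/4}$. The energies tend to zero in the original units, and the subtracted term in Lemma 5 is $4\pi^2n^{1/2}=o(n)$. Lemma 6 applies with $q_1=q_2=0$ and $e_*=\tau^2\nu^2\delta$. ∎
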